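\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Expect}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cP}{\mathcal P}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Bounded Memory and Multi-Class Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a recursive boosting algorithm can learn if it carries one of $W$ states per observation from one period to the next. Suppose that there are $M$ labels and that the iterative weak learnability condition of Cho and Libgober (2021) holds with edge $\gamma$. The optimal number of periods to reach error $\epsilon$ is, up to absolute constants,
\[
\frac{\log(M/\epsilon)}{\gamma^2}+\frac{\log^2(1/\epsilon)}{\gamma^3}\log\left(1+\frac{M}{V}\right),
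\qquad V=W-(1-\epsilon)M .
\]
The lower bound holds for every $W\ge M$. Our algorithm attains it once $V$ exceeds a constant times $\log^3(1/\gamma)+\log^*(1/\epsilon)$. In particular, no algorithm with fixed memory converges exponentially, and the best rate after $T$ periods is $\exp(-T^{1/2+o(1)})$. The same formula governs hypothesis testing from noisy bits with finite memory. For two labels, it gives the trade-off between length and width in the coin problem up to a constant factor.
\end{abstract}

\maketitle

\section{Introduction}
\label{Introduction}

The Adaptive Boosting (AdaBoost) algorithm drives its error down exponentially, and it does so by folding each weak hypothesis into a running score (Schapire and Freund (2012)). Extensions to many labels have tried to keep both features (Zhu, Zou, Rosset and Hastie (2009), Mukherjee and Schapire (2013), Brukhim, Daniely, Mansour and Moran (2023)). Cho and Libgober (2021) state the two features as requirements. They call an algorithm \emph{efficient} if its error vanishes at an exponential rate, and \emph{recursive} if its next output is determined by its current output and the events of the current period.

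Read literally, the second requirement lets an algorithm remember one label for each observation. The algorithm of Cho and Libgober, like AdaBoost, remembers more: it keeps numerical scores, whose range grows with the training period. Without a limit on what is remembered, every algorithm is recursive, since it can store its history. We therefore ask how much must be remembered, and what is lost by remembering less.

We answer the question up to constant factors. Suppose that each observation is in one of $W$ states, and that each weak hypothesis is used once to update the state. With $M$ labels and edge $\gamma$, the number of periods needed to reach error $\epsilon$ is of the order of
\begin{equation}
F(M,W,\gamma,\epsilon)=\frac{\log(M/\epsilon)}{\gamma^2}+\frac{\log^2(1/\epsilon)}{\gamma^3}\log\left(1+\frac{M}{V}\right),
\label{eq: law}
\end{equation}
where $V=W-(1-\epsilon)M$ is the number of spare states. The lower bound holds for all $W\ge M$, and the upper bound needs a polylogarithmic number of spare states.

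The first term is the cost of boosting with unlimited memory. The second is the price of recursion, and each of its three factors has a consequence. An algorithm with few states pays $\gamma^{-3}$ instead of $\gamma^{-2}$. It pays $\log^2(1/\epsilon)$ instead of $\log(1/\epsilon)$, so an efficient algorithm needs a number of states that grows linearly in the training period. Finally, it pays an extra logarithmic factor when $W$ is close to $M$, because each label that has been learned ties up a state.

The proofs pass through a classical problem: identifying a hypothesis from noisy bits with a time-varying finite memory. Cover (1969) and Koplowitz (1975) studied when the error can vanish, and the threshold of $M+1$ states goes back to Koplowitz. Tay, Tsitsiklis and Win (2008) showed that the error decays subexponentially in tandem networks. With two hypotheses and constant error, this is the \emph{coin problem} of Brody and Verbin (2010) and Steinberger (2013).

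The closest work is Braverman, Garg and Zamir (2021), who discovered the exponent $3$. They showed that for $T$ coins of bias $T^{-c}$, $O(\log T)$ states suffice if $c<1/3$ and polynomially many are necessary if $c>1/3$. This determines the number of \emph{bits} of memory up to a constant factor. Formula \eqref{eq: law} determines the number of \emph{states} up to a constant factor in the range where it is at least polylogarithmic, and extends the trade-off to every error level and every number of hypotheses. A squared logarithm of the error already appears in the bound of Moore and Shannon (1956) for relay networks. Within boosting, Mansour and McAllester (2002) and Long and Servedio (2005) combine weak hypotheses in branching programs whose width grows with the desired accuracy. To our knowledge, \eqref{eq: law} is new even for two labels.

There are two main new arguments. For the upper bound, we do not nest majority votes, which would lose a constant factor at each level. We simulate a single random walk, round it at many scales, and process space and time in an order that keeps few positions occupied. The losses then add up to a constant. For the lower bound, we localize a constant-error inequality of the type proved by Braverman, Garg and Zamir to each range of likelihood ratios. Every label must pay $\gamma^{-3}\log(1/\epsilon)$ in each of about $\log(1/\epsilon)$ ranges, and no state can contribute to two labels or two ranges in the same period.

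Section \ref{Preliminaries} sets up the model. Section \ref{Construction} builds the algorithm and states the main theorem. Section \ref{Generalization} bounds the generalization error, and Section \ref{Conclusion} discusses what remains open. The proofs are in the appendices.

\section{Preliminaries}
\label{Preliminaries}

\subsection{Basics}

Let $A$ be a set of $M\ge2$ labels, $\cP$ a finite set of observations with a probability distribution $\Prob$, and $y:\cP\to A$ the correct classifier. Throughout, $0<\gamma\le 1/2$, $0<\epsilon\le 1/4$, and
\[
q=\frac{1-\gamma}{2},\qquad \bar q=\frac{1+\gamma}{2},\qquad L=\log\frac1\epsilon .
\]
Logarithms are natural, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most $1$. All constants, including those in $O(\cdot)$, are absolute unless a subscript indicates otherwise.

\subsection{Iterative Weak Learnability}

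\begin{definition}
A query consists of a set $A'\subset A$ with $|A'|\ge2$, a labeling $y':\cP\to A'$ and a distribution $d$ over $\cP$. A $\gamma$-weak learner answers every query with a hypothesis $h:\cP\to A'$ such that
\[
\Prob_d\left(h(p)=y'(p)\right)\ge\frac{1+\gamma}{|A'|}.
\]
\end{definition}

This is the condition of Cho and Libgober (2021) with $\rho_i=2\gamma/|A_i|$ in their notation. As in their algorithm, the labeling in a query may differ from $y$ observation by observation. Nothing else is assumed about the weak learner, which may answer a repeated query differently. Our lower bound allows all queries. Our algorithm uses only queries with $|A'|=2$, and if $M=2$ it needs only the usual weak learning condition, in which $y'=y$.

\subsection{Recursive Algorithms}

\begin{definition}
A recursive algorithm with $W$ states maintains a map $s_k:\cP\to\{1,\ldots,W\}$, where $s_0$ is constant. In period $k$ it makes one query, receives $h_k$, chooses a function $\delta_k$, and sets
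\[
s_k(p)=\delta_k\left(s_{k-1}(p),h_k(p)\right)\qquad\forall p\in\cP .
\]
After $T$ periods it chooses $g:\{1,\ldots,W\}\to A$ and outputs $\tau(p)=g(s_T(p))$.
\end{definition}

The queries and the functions $\delta_k$ and $g$ may depend on all the data and the whole history. An algorithm that remembers only its current forecast has $W=M$. Binary boosting by a majority vote has $W=T+1$.

Let $T^*(M,W,\gamma,\epsilon)$ be the least $T$ for which some recursive algorithm with $W$ states guarantees $\Prob(\tau(p)\ne y(p))\le\epsilon$, for every $(\cP,\Prob,y)$ and every $\gamma$-weak learner. It is infinite if there is no such $T$.

\subsection{Programs}

It is convenient to replace the weak learner by a source of noisy bits.

\begin{definition}
A program with $W$ states and length $T$ faces an unknown label $a\in A$ and starts in a fixed state. If it enters period $k$ in state $s$, it observes a bit $b$ with probability $\theta_k(b\mid s,a)\in[q,\bar q]$. It then draws its next state from a distribution that depends only on $(k,s,b)$. Its output is a function $g$ of its last state. The probabilities $\theta_k$ are part of the program.
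\end{definition}

\begin{lemma}\label{lm: reduction}
\begin{enumerate}
\item Suppose that a program with $W$ states and length $T$ has error at most $\epsilon$ when the label is distributed as $y(p)$. Then a recursive algorithm with $W$ states reaches error at most $\epsilon$ in $T$ periods against every $\gamma$-weak learner.
\item If $T=T^*(M,W,\gamma,\epsilon)<\infty$, then some program with $W$ states and length $T$ has error at most $\epsilon$ when the label is uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app: reduction}. The argument adapts the potential method of Freund (1995) and Schapire (2001).
\end{proof}

A \emph{test} for a set $B\subset A$ is a program that answers whether $a\in B$, and whose bits all equal $1$ with probability $\bar q$ if $a\in B$ and $q$ otherwise. Its error is the larger of its two conditional error probabilities.

We use three conventions. A state may \emph{wait}, that is, ignore the bit. Moves that use no bit take no time, since they can be merged into a transition. Tests for different sets can run side by side on disjoint sets of states.

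\section{Construction of Algorithm}
\label{Construction}

We first turn a program into a boosting algorithm and then build the program. It follows the view of Cho and Libgober (2021) that boosting eliminates labels. In each epoch, a test discards part of the remaining candidates.

\subsection{Preliminaries}
\label{From programs}

Fix a program. Let $\Psi_k(s,a)$ be the probability that it errs, given that the label is $a$ and the state after period $k$ is $s$. These numbers are computed by backward induction. Identify two labels in $A$ with the bits $0$ and $1$. Period $k$ of the algorithm has three steps.

\begin{enumerate}
\item (transition) Let $\mu(s,a)=\Prob(s_{k-1}(p)=s,\ y(p)=a)$. Choose
\[
\delta_k(s,b)\in\arg\min_{s'}\sum_a\mu(s,a)\,\theta_k(b\mid s,a)\,\Psi_k(s',a).
\]
\item (query) Let $c_b(p)=\Psi_k\left(\delta_k(s_{k-1}(p),b),y(p)\right)$. Submit
\[
y_k(p)\in\arg\min_b c_b(p),\qquad d_k(p)\propto\Prob(p)\,|c_1(p)-c_0(p)|,
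\]
breaking ties in favor of $0$. If all the weights vanish, any $d_k$ will do.
\item (update) Set $s_k(p)=\delta_k(s_{k-1}(p),h_k(p))$.
\end{enumerate}

The final hypothesis uses the output map $g$ of the program. Note that the query treats an observation according to its current state and label alone. Thus training needs no further memory per observation.

\subsection{Within an Epoch: Amplifying the Edge}
\label{Edge}

Choose an integer $J$ and a power of two $D$ with
\[
\frac8\gamma\le 2^J<\frac{16}\gamma,\qquad 32\sqrt J\le D<64\sqrt J .
\]
For $0\le j\le J$, define
\[
\Delta_j=\max\left(1,\frac{2^j}{D}\right),\qquad \lambda_j=2^{j+1}D(2J-j).
\]

Consider the following walk on the integers, started at $0$. A \emph{block} of level $0$ reads a bit and moves by $+1$ if it is $1$ and by $-1$ otherwise. A block of level $j\ge1$ consists of four blocks of level $j-1$, followed by an unbiased random rounding to a neighboring point of $\Delta_j\mathbb Z$. The whole walk is one block of level $J$. The answer is yes if the walk ends at a positive point.

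We simulate the walk by \emph{tasks}. A task of level $j$ is given by a block of level $j$ and a half-open interval $I$ of length $\lambda_j$. If the walk is in $I$ at the start of the block, the task carries it through the block and hands it back. Let $I^+$ be $I$ widened by $2^jD$ on each side. For $j\ge1$, its length is exactly $2\lambda_{j-1}$.

Given a budget of $w$ states, let $j_1$ be the least $j$ with $\lambda_j\ge48\cdot2^J$, and let $j_0$ be the largest $j\le j_1$ with $\lambda_j\le w/4$.

\begin{enumerate}
\item A task of level $j_0$ has one state for each integer in $I^+$. It simulates its block directly, in $4^{j_0}$ periods.
\item A task of level $j>j_0$ has two rows of waiting states, \emph{before} and \emph{after}, each indexed by $I^+\cap\Delta_{j-1}\mathbb Z$. It receives the walk in the before row. For each of its four sub-blocks, it runs the task of level $j-1$ for the left half of $I^+$, and then the one for the right half. These take the walk from the before row and return it to the after row. The after row then becomes the before row. After the fourth sub-block, the task rounds to $\Delta_j\mathbb Z$.
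\item The test runs one task of level $j_1$ for each block of that level, always with the same interval $I\supset(-24\cdot2^J,24\cdot2^J)$. It performs the roundings of higher levels in between.
\end{enumerate}

A walk for which no state is provided goes to an absorbing failure state. The schedule is fixed in advance, so the period tells which tasks are open, and the state need not record it.

\begin{lemma}\label{lm: edge}
If $w\ge C_1\log^3(1/\gamma)$, this test has at most $w$ states, error at most $1/100$, and length $O(\gamma^{-2}+\gamma^{-3}/w)$.
\end{lemma}

\subsection{Within an Epoch: Reducing the Error}

Suppose that the two conditional errors of a test are at most $e^{-\alpha}$ and $e^{-\beta}$. Run $r$ copies in succession and take their conjunction or their disjunction. This needs one more state, which is absorbing. By choosing between the two, we can transform the exponents, in either order, as
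\begin{equation}
(\alpha,\beta)\longmapsto(r\alpha,\ \beta-\log r).
\label{eq: and or}
\end{equation}
This is the amplification of Moore and Shannon (1956) and Valiant (1984). We first take as large a majority vote as the memory allows, and then apply \eqref{eq: and or} with rapidly growing $r$.

\begin{lemma}\label{lm: confidence}
If $\ell\ge1$ and $w\ge C_2\left(\log^3(1/\gamma)+\log^*\ell\right)$, there is a test with at most $w$ states, error at most $e^{-\ell}$, and length
$O\left(\ell\gamma^{-2}+\ell^2\gamma^{-3}/w\right)$.
\end{lemma}

Lemmas \ref{lm: edge} and \ref{lm: confidence} are proved in Appendix \ref{app: within}.

\subsection{Iteration over Epochs}
\label{Epochs}

Give up the $\lfloor\epsilon M/2\rfloor$ least likely labels, and let $n$ be the number that remain. Place them at the leaves $n,\ldots,2n-1$ of the binary tree in which node $j<n$ has children $2j$ and $2j+1$. We identify a node with the set of labels below it. At \emph{stage} $j$, the program is in one of $j$ states, which stand for the nodes $j,\ldots,2j-1$. These nodes partition the remaining labels. At stage $n$, the program outputs its leaf. Define
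\[
\ell_j=\log\frac{8n}{\epsilon j},\qquad w_j=\left\lceil C_2\left(\log^3(1/\gamma)+\log^*\ell_j\right)\right\rceil .
\]

The opening epoch is the backtracking search of Feige, Raghavan, Peleg and Upfal (1994). Let $j_*$ be the largest $j\le n$ with $C_3\,j\ell_j/\gamma\le W$. If no $j\ge2$ qualifies, set $j_*=1$ and skip this epoch. Otherwise take the tree on the nodes $1,\ldots,2j_*-1$, and hang below each leaf a path of $r_*=\lceil\log_2(16/\epsilon)\rceil$ copies of that leaf. The root is its own parent, and the end of a path is its own child.

Start at the root and make $2\lceil r_*+\log_2(2j_*)\rceil$ moves. Each move uses Lemma \ref{lm: edge} twice, with $w=\lceil C_1\log^3(1/\gamma)+1/\gamma\rceil$. The first test asks whether the label lies in the current node, and the second asks which child contains it. Move to the parent if the first answer is no, and to the indicated child otherwise. At the end, a walk at a leaf or on its path enters stage $j_*$ at that leaf. Any other walk is assigned arbitrarily.

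Every later epoch leads from a stage $j<n$ to the stage $j+b_j$, where
\[
b_j=\min\left(j,\ n-j,\ \left\lfloor\frac{W-j}{w_j}\right\rfloor\right).
\]
Each of the nodes $j,\ldots,j+b_j-1$ receives $\lfloor(W-j)/b_j\rfloor$ states and chooses between its children by Lemma \ref{lm: confidence} with $\ell=\ell_j$. The other nodes wait.

\begin{theorem}\label{th: main result}
Let $W\ge M\ge2$ and $V=W-(1-\epsilon)M$, and let $F$ be given by \eqref{eq: law}. There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item $T^*(M,W,\gamma,\epsilon)\ge c\,F(M,W,\gamma,\epsilon)$.
\item If $V\ge C\left(\log^3(1/\gamma)+\log^*(1/\epsilon)\right)$, the algorithm above uses at most $W$ states and reaches error $\epsilon$ within $C\,F(M,W,\gamma,\epsilon)$ periods.
\end{enumerate}
The same bounds hold for the least length of a program with $W$ states that identifies a uniform label with error at most $\epsilon$.
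\end{theorem}

\begin{proof}
See Appendix \ref{app: main}.
\end{proof}

\begin{corollary}\label{cor: fixed}
Fix $M$ and $\gamma$. Let $\epsilon^*(T,W)$ be the infimum of the errors that a recursive algorithm with $W\ge M$ states can guarantee in $T$ periods.
\begin{enumerate}
\item $\epsilon^*(T,M)\ge c/M$ for all $T$, while $\epsilon^*(T,M+1)\to0$ as $T\to\infty$.
\item $\epsilon^*(T,W)\ge\min\left(\frac14,\ \exp\left(-C\sqrt{\gamma^3TW/M}\right)\right)$. Hence error $e^{-\rho T}\le 1/4$ requires $W\ge c\rho^2MT/\gamma^3$.
\item For every fixed $W\ge M+3$, $\epsilon^*(T,W)=\exp\left(-T^{1/2+o(1)}\right)$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{app: fixed}.
\end{proof}

\section{Generalization Error}
\label{Generalization}

Among the observations in a given state, our query asks whether $y(p)$ belongs to some set $B\subset A$. Suppose that a class $\mathcal H$ of binary classifiers can answer every such question with accuracy $\bar q$ under every distribution on the sample. Then $h_k$ can be assembled state by state from at most $W$ members of $\mathcal H$. In particular, $\mathcal H$ need not fit arbitrary labelings.

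Let $\mathcal H$ have VC dimension $d\ge1$. Let $\Prob_{\mathcal S}$ be the empirical distribution of $m\ge d$ independent draws from a population $\Prob_{\mathcal D}$.

\begin{theorem}\label{th: generalization}
With probability at least $1-\delta$, the final hypothesis satisfies
\[
\Prob_{\mathcal D}(\tau\ne y)\le\Prob_{\mathcal S}(\tau\ne y)+O\left(\sqrt{\frac{TW\left(d\log(em/d)+\log W\right)+\log(1/\delta)}{m}}\right).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app: generalization}.
\end{proof}

\section{Conclusion}
\label{Conclusion}

The growing scores of AdaBoost cannot be dispensed with. For two labels, an algorithm that matches its number of periods up to a constant needs order $\gamma^{-1}\log(1/\epsilon)$ states. Below that level, periods and states trade one for one over the range covered by Theorem \ref{th: main result}.

We have not determined $T^*$ when the number of spare states is below $C(\log^3(1/\gamma)+\log^*(1/\epsilon))$. Some condition of this kind is necessary: with two labels and a fixed number of states, the length is not polynomial in $1/\gamma$ (Brody and Verbin (2010), Steinberger (2013)). We do not know the best power of $\log(1/\gamma)$, or whether the term $\log^*(1/\epsilon)$ is needed. The lower bound also concerns the worst weak learner, and algorithms that use each hypothesis once. It says nothing about algorithms that store old hypotheses and consult them again.

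\appendix

\section{Proof of Theorem \ref{th: main result}}
\label{app: main}

Sections \ref{app: reduction}--\ref{app: across} prove the reduction and the upper bound. Sections \ref{app: graphs}--\ref{app: labels} prove the lower bound.

\subsection{Algorithms and Programs}
\label{app: reduction}

\begin{proof}[Proof of Lemma \ref{lm: reduction}]
(1) Use the algorithm of Section \ref{From programs}, and let $\Expect$ denote expectation over $p$. Then
\begin{align*}
\Expect\,\Psi_k(s_k(p),y(p))
&=\Expect\min_b c_b(p)+\Expect\left[|c_1(p)-c_0(p)|\,\mathbb I(h_k(p)\ne y_k(p))\right]\\
&\le\Expect\left[\bar q\min_b c_b(p)+q\max_b c_b(p)\right]\\
&\le\Expect\sum_b\theta_k(b\mid s_{k-1}(p),y(p))\,c_b(p)\\
&\le\Expect\,\Psi_{k-1}(s_{k-1}(p),y(p)).
\end{align*}
The first inequality is the guarantee of the weak learner. The second uses $\theta_k\in[q,\bar q]$. The third holds because $\delta_k(s,b)$ is at least as good as the program's own random transition. The potential at $k=0$ is the error of the program, and at $k=T$ it is the error of the algorithm.

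(2) Let $\cP$ have $N$ equally likely observations of each label. We describe a weak learner. Given a query $(A',y',d)$, let $a^1$ and $a^0$ be the two labels in $A'$ that are most likely under $d$ and $y'$. Together they have probability at least $2/|A'|$. Put $z(p)=\mathbb I(y'(p)=a^1)$.

Partition $\cP$ by the value of $(s_{k-1},y,z)$. In a cell of size $t$, flip $z$ on a uniformly random subset of size $\lfloor qt\rfloor$. Let $h_k(p)=a^b$, where $b$ is the resulting bit. The expected accuracy is at least $2\bar q/|A'|=(1+\gamma)/|A'|$, so some outcome is a valid answer. The weak learner returns it.

The run of the algorithm against this learner defines a program with the same transitions and output map. Its probabilities are $\theta_k(1\mid s,a)=\bar qf+q(1-f)$, where $f$ is the fraction of observations with $z=1$ among those with $(s_{k-1},y)=(s,a)$, and $f=0$ if there are none. The number of these observations that receive bit $1$ differs by less than one from the number that $\theta_k$ prescribes. By induction, for each label, the distributions of $s_k$ in the program and in the sample are within $kW/N$ in total variation. So the program has error at most $\epsilon+TW/N$. Programs with given $T$ and $W$ form a compact set, on which the error is continuous. Let $N\to\infty$.
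\end{proof}

If $A=\{0,1\}$, we may take the test of Lemma \ref{lm: confidence} for $\{1\}$ as the whole program. Then no relabeling occurs. Indeed, write $s^b=\delta_k(s,b)$ and $G_a=\mu(s,a)[\Psi_k(s^{1-a},a)-\Psi_k(s^a,a)]$. The optimality of $s^1$ and of $s^0$ gives $\bar qG_1\ge qG_0$ and $\bar qG_0\ge qG_1$. Hence $G_0,G_1\ge0$, so $y_k=y$ wherever the weight in step (2) is positive.

\subsection{Within Epoch}
\label{app: within}

\begin{proof}[Proof of Lemma \ref{lm: edge}]
We have $\lambda_J\ge48\cdot2^J$, and $\lambda_0=4DJ\le w/4$ if $C_1$ is large. So $j_1$ and $j_0$ exist.

\emph{Error.} Subtract the drift, which is $\pm\gamma$ per bit. The walk becomes a martingale. Each bit contributes an increment confined to an interval of length $2$. Each rounding of level $i$ contributes one confined to an interval of length at most $2^i/D$, since it does nothing if $\Delta_i=1$. Within a block of level $j$, the squares of these lengths sum to at most
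\[
4\cdot4^j+\sum_{i=1}^j4^{j-i}\frac{4^i}{D^2}\le5\cdot4^j .
\]
By the maximal Azuma--Hoeffding inequality, the martingale moves by $t2^j$ or more during the block with probability at most $2e^{-2t^2/5}$.

Apply this with $t=8$ to the whole walk, whose total drift lies between $8\cdot2^J$ and $16\cdot2^J$ in absolute value. Apply it with $t=D/2$ to each of the fewer than $2\cdot4^J$ blocks. The drift in a block of level $j$ is at most $\gamma4^j\le16\cdot2^j\le2^jD/2$. Thus, except with probability $2e^{-25}+4^{J+1}e^{-100J}<1/100$, the following all hold:
\begin{itemize}
\item the final sign is correct;
\item the walk stays in $(-24\cdot2^J,24\cdot2^J)$;
\item during each block of level $j$, it moves by less than $2^jD$.
\end{itemize}
On this event, no task sees the walk leave its interval $I^+$, and the simulation is exact.

\emph{States.} At most one task of each level is open at any time, and the walk is held by only one of them. The numbers of states therefore add. A task of level $j>j_0$ has two rows of at most $2\lambda_{j-1}/\Delta_{j-1}+1\le8JD^2+1=O(J^2)$ states. The task of level $j_0$ has at most $2\lambda_{j_0}\le w/2$. The total is at most $w/2+O(J^3)\le w$.

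\emph{Length.} Each task above level $j_0$ runs eight tasks of the next lower level. The length is
\[
4^{J-j_1}\cdot8^{j_1-j_0}\cdot4^{j_0}=4^J\,2^{j_1-j_0}.
\]
If $j_0=j_1$, this is $O(\gamma^{-2})$. Otherwise, $\lambda_{j+1}\le2\lambda_j$ implies $\lambda_{j_0}>w/8$ and $\lambda_{j_1}<96\cdot2^J$. Hence $2^{j_1-j_0}\le2\lambda_{j_1}/\lambda_{j_0}=O(1/(\gamma w))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm: confidence}]
Put
\[
w'=\min\left(\left\lfloor\frac{w}{400}\right\rfloor,\ \left\lceil C_1\log^3\frac1\gamma+\frac1\gamma\right\rceil\right),\qquad m=\left\lfloor\frac{w}{2w'}\right\rfloor\ge200 .
\]
Since $w'=O(1/\gamma)$, Lemma \ref{lm: edge} gives a test with $w'$ states and length $O(\gamma^{-3}/w')$. A majority vote over $t\le m$ successive copies uses $tw'\le w/2$ states and has error at most $2^t100^{-t/2}\le e^{-t}$. If $m\ge\ell$, take $t=\lceil\ell\rceil$, and the lemma follows.

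If $m<\ell$, take $t=m$ and set $\alpha_0=\beta_0=m$. As long as $\alpha_i<\ell$, apply \eqref{eq: and or} with
\[
r_i=\min\left(\lfloor e^{\sqrt{\beta_i}}\rfloor,\ \lceil2\ell/\alpha_i\rceil\right),
\]
and name the new exponents $\beta_{i+1}=r_i\alpha_i$ and $\alpha_{i+1}=\beta_i-\log r_i$. By induction, $\alpha_i\ge100$, $\beta_i\ge200$, and
\[
\min\left(e^{\sqrt{\beta_i}},2\ell\right)\le\beta_{i+1}\le3\ell,\qquad
\beta_i\left(1-\beta_i^{-1/2}\right)\le\alpha_{i+1}\le\beta_i .
\]
For $x\ge200$, the map $x\mapsto e^{\sqrt x}$ is at least $2x$, and its second iterate is at least $e^x$. At most one step is taken with $\beta_i\ge2\ell$. So the process stops after $O(\log^*\ell)$ steps, which add at most $w/2$ states. When it stops, both exponents lie in $[\ell,3\ell]$.

Since $\beta_i\ge\min(200\cdot2^i,2\ell)$, the sum of $\beta_i^{-1/2}$ over the steps is less than $1/2$. Multiplying the inequalities $\alpha_{i+1}\beta_{i+1}\ge r_i\alpha_i\beta_i(1-\beta_i^{-1/2})$ gives $\prod_ir_i\le18\ell^2/m^2$. The length is therefore
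\[
O\left(\frac{m}{\gamma^3w'}\cdot\frac{\ell^2}{m^2}\right)=O\left(\frac{\ell^2}{\gamma^3w}\right).\qedhere
\]
\end{proof}

\subsection{Across Epochs}
\label{app: across}

We prove part (2) of the theorem. By Lemma \ref{lm: reduction}, it suffices to analyze the program of Section \ref{Epochs}.

\emph{States.} We have $W-n\ge V/2-1\ge V/4$, and so $W-j\ge V/4+(n-j)$. Since $n/j\le n-j+1$,
\[
\log^*\ell_j\le\log^*(1/\epsilon)+\log^*(n-j+1)+O(1).
\]
Hence $W-j\ge w_j$ for all $j<n$ if $C$ is large, and $b_j\ge1$. Each later epoch uses at most $(j-b_j)+(W-j)\le W$ states. The opening epoch records a node, a first answer and the state of a test. This takes $O(j_*r_*/\gamma)=O(j_*\ell_{j_*}/\gamma)$ states, which is at most $W$ if $C_3$ is large.

\emph{Error.} The labels given up have probability at most $\epsilon/2$. Fix any other label. In the opening epoch, let $X_t$ be the distance after $t$ moves to the end of the correct path. With probability at least $0.98$, both tests of a move are right, and $X_t$ decreases by one or stays at $0$. In any case it increases by at most one. So
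\[
\Expect\,2^{X_{t+1}}\le0.6\,\Expect\,2^{X_t}+1 .
\]
There are at least $2X_0$ moves, so $\Expect\,2^{X_t}\le4$ at the end. The epoch can err only if $X_t>r_*$, which has probability at most $4\cdot2^{-r_*}\le\epsilon/4$.

In later epochs, the test at node $i$ errs with probability at most $e^{-\ell_i}=\epsilon i/(8n)$. The indices of the internal nodes on a path from the root sum to less than $2n$. These tests therefore add at most $\epsilon/4$.

\emph{Length.} The opening epoch takes $O(\gamma^{-2}\log(M/\epsilon))$ periods. Consider the epoch that starts at stage $j\ge j_*$. Since $j_*<j+1\le n$, the definition of $j_*$ gives $W=O(j\ell_j/\gamma)$. Also $w_j=O(\ell_j/\gamma)$. So, unless $b_j=n-j$, each test receives $O(\ell_j/\gamma)$ states, and the first term in Lemma \ref{lm: confidence} is at most a constant times the second. The case $b_j=n-j$ occurs once, with $j\ge n/2$, and its first term is $O(\gamma^{-2}L)$.

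For $j\le i<j+b_j$, we have $\ell_j\le\ell_i+1$ and $W-j\ge W-i$. Hence the second terms add up to
\[
O\left(\frac1{\gamma^3}\sum_{i=1}^{n-1}\frac{\ell_i^2}{W-i}\right).
\]
The terms with $i\le n/2$ contribute $O(nL^2/W)$ to the sum, and the others contribute $O(L^2\log\frac{W}{W-n})$. Finally,
\[
\frac nW\le\log\frac{W}{W-n}\le\log\left(1+\frac{4M}V\right)\le4\log\left(1+\frac MV\right).
\]
This proves the upper bound.

\subsection{Graphs with Few Coins}
\label{app: graphs}

The next lemma is a version of the cubic lower bound of Braverman, Garg and Zamir (2021), who also follow the evolution of acceptance probabilities. We prove it in the form that we need.

\begin{lemma}\label{lm: cubic}
A token moves from the source of a finite directed acyclic graph to a sink. At $S$ of the nodes, it chooses between two edges by tossing a fresh coin with heads probability $\theta$. Every other node has at most one outgoing edge. Let $f(\theta)$ be the probability of ending in a given set of sinks. Then
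\[
|f(\bar q)-f(q)|\le2\gamma S^{1/3}.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in[q,\bar q]$, so that $\theta(1-\theta)\ge3/16$. Let $\pi_i$ be the probability of visiting node $i$, and $f_i$ the probability of ending in the given set from $i$. For a coin node $i$, let $I_i$ be the absolute difference between these probabilities at its two successors. If each node had its own parameter, $f$ would be affine in each. Hence $|f'(\theta)|\le\sum_i\pi_iI_i$.

Along the path of the token, $f_i$ is a martingale in $[0,1]$. Its final variance is $\theta(1-\theta)\sum_i\pi_iI_i^2\le1/4$.

Now take two independent tokens $X,X'$. Go through the nodes in topological order, and advance by one step any token that is on the current node. Then $|f_X-f_{X'}|$ is a submartingale with final expectation $2f(1-f)\le1/2$. At the turn of node $i$, both tokens are on $i$ with probability $\pi_i^2$. In that case the submartingale rises from $0$ to $2\theta(1-\theta)I_i$ in expectation. So $\theta(1-\theta)\sum_i\pi_i^2I_i\le1/4$.

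Thus $\sum_i\pi_iI_i^2$ and $\sum_i\pi_i^2I_i$ are both at most $4/3$. By the Cauchy--Schwarz inequality, $\sum_i(\pi_iI_i)^{3/2}\le4/3$. By H\"older's inequality, $|f'(\theta)|\le(4/3)^{2/3}S^{1/3}$. Integrate over $[q,\bar q]$.
\end{proof}

\subsection{One Range of Likelihood Ratios}
\label{app: local}

Fix a program, and write $\Prob_a$ for its law under label $a$. Fix a label $a$ and a number $K\ge1$. Define
\[
u_k(s)=\Prob_a(s_k=s),\qquad v_k(s)=\sum_{a'\ne a}\Prob_{a'}(s_k=s),
\]
and, for $z=(x,x')$ with $x,x'>0$,
\[
R_k(z)=\sum_s\min\left(x\,u_k(s),\ Kx'v_k(s)\right).
\]
This is the Bayes risk of deciding from $s_k$ whether the label is $a$. It is nonnegative, nondecreasing and homogeneous of degree one. Let $z^+=(\bar qx,qx')$ and $z^-=(qx,\bar qx')$, so that $z^++z^-=z$. We claim that
\begin{equation}
R_k(z)\ge R_{k-1}(z^+)+R_{k-1}(z^-).
\label{eq: heat}
\end{equation}
Consider a state $s$, and put $U=xu_{k-1}(s)$ and $U'=Kx'v_{k-1}(s)$. The bit splits these masses in proportions $\theta,\theta'\in[q,\bar q]$. The function
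\[
\min(\theta U,\theta'U')+\min((1-\theta)U,(1-\theta')U')
\]
is concave in $(\theta,\theta')$ and largest when $\theta=\theta'$. Over $[q,\bar q]^2$ it is therefore smallest at the corners $(\bar q,q)$ and $(q,\bar q)$, where it takes the same value. The transition that follows does not depend on the label, so it can only increase the sum of minima. This proves \eqref{eq: heat}.

Among the states with $u_k(s)>0$, fix one that maximizes $u_k(s)/v_k(s)\in(0,\infty]$, and call it the \emph{top} state. Let $\bar m_k$ be the number of states with $u_k(s)>0$ and
\[
K/6\le u_k(s)/v_k(s)\le6K .
\]
Let $m_k$ be the number of these other than the top state. Put $\rho_k=\min(R_k(1,1),1/4)$. The following lemma says that only these states can reduce the risk, however many others there are.

\begin{lemma}\label{lm: local}
For $k'\le k''$,
\begin{align}
\rho_{k''}&\ge\Bigl(1-11\gamma\Bigl(\sum_{k=k'}^{k''}m_k\Bigr)^{1/3}\Bigr)\rho_{k'},\label{eq: local}\\
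R_{k''}(1,1)&\ge\Bigl(1-11\gamma\Bigl(\sum_{k=k'}^{k''}\bar m_k\Bigr)^{1/3}\Bigr)R_{k'}(1,1).\label{eq: local bar}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde R_k$ be $R_k$ with the term of the top state $s$ replaced by $Kx'v_k(s)$. Then $\tilde R_k\ge R_k$. If the inequality is strict at $z$, every term of $R_k(z)$ equals $xu_k(\cdot)$, and $R_k(z)=x$. Hence
\begin{equation}
R_k(z)<x\quad\Longrightarrow\quad R_k(z)=\tilde R_k(z).
\label{eq: top}
\end{equation}
The cone $1/6\le x'/x\le6$ splits into at most $m_k+1$ convex subcones, on each of which $\tilde R_k$ is linear.

We move vectors $z$, called particles, backward in time. Start with the particle $(1,1)$ at time $k''$. The value of a particle at time $k$ is $R_k(z)$. For $k=k'',k''-1,\ldots,k'$, do the following.
\begin{enumerate}
\item Discard every particle with $x'/x\notin[1/2,2]$.
\item Retire every particle with $R_k(z)\ge x/4$, and freeze its value. If $k=k'$, retire all remaining particles and stop.
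\item Replace the particles in each subcone of $\tilde R_k$ by their sum.
\item If $m_{k-1}>0$, split each particle $z$ into $z^+$ and $z^-$. Otherwise leave it unchanged. Pass to time $k-1$.
\end{enumerate}

No step increases the total value. In step (3), \eqref{eq: top} and linearity give $\sum R_k(z)=\tilde R_k(\sum z)\ge R_k(\sum z)$. The merged particle thus still has $R_k(z)<x/4$ and $x'/x\in[1/2,2]$. A split is covered by \eqref{eq: heat}. Suppose finally that $m_{k-1}=0$. Since $\bar q/q\le3$, both $z^+$ and $z^-$ lie in the cone on which $\tilde R_{k-1}$ is linear. By \eqref{eq: heat}, $R_{k-1}(z^\pm)<x/4\le qx$, so \eqref{eq: top} applies to both. Hence
\[
R_k(z)\ge\tilde R_{k-1}(z^+)+\tilde R_{k-1}(z^-)=\tilde R_{k-1}(z)\ge R_{k-1}(z).
\]
A retired particle has value at least $x/4$ or at least $\min(x,x')R_{k'}(1,1)$. Therefore
\begin{equation}
R_{k''}(1,1)\ge\rho_{k'}\sum_{\text{retired}}\min(x,x').
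\label{eq: retired}
\end{equation}

The history of the particles is a graph as in Lemma \ref{lm: cubic}. Its coin nodes are the splits, and its sinks are the discarded and the retired particles. A particle $(x,x')$ is visited with probability $x$ if $\theta=\bar q$, and with probability $x'$ if $\theta=q$. At time $k$ there are either no splits or at most $m_k+1\le m_k+m_{k-1}$ of them. So $S\le2\sum_km_k$.

Put $\zeta=2\gamma S^{1/3}$. By Lemma \ref{lm: cubic}, $|\sum(x-x')|\le\zeta$ over any set of sinks. The particles discarded with $x>2x'$ thus have $\sum x\le2\zeta$, and those discarded with $x'>2x$ have $\sum x\le\zeta$. The retired particles have $\sum\max(x-x',0)\le\zeta$. Since $\sum x=1$ over all sinks, the sum in \eqref{eq: retired} is at least $1-4\zeta$. This gives \eqref{eq: local}, because $8\cdot2^{1/3}<11$.

For \eqref{eq: local bar}, retire particles only at time $k'$, and use $R_k$ and $\bar m_k$ in place of $\tilde R_k$ and $m_k$. The same argument applies, and \eqref{eq: top} is not needed.
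\end{proof}

\subsection{One Label}
\label{app: label}

Say that $a$ \emph{owns} state $s$ at time $k$ if $u_k(s)>v_k(s)$. A state has at most one owner, and at time $0$ no state is owned. Let $n_k(a)$ be the number of states that $a$ owns, and let $k_a$ be the last time at which $n_k(a)=0$. Define
\[
\eta_a=\Prob_a\left(g(s_T)\ne a\right)+\sum_{a'\ne a}\Prob_{a'}\left(g(s_T)=a\right).
\]
Bounding each minimum according to whether $g(s)=a$, we get $R_T(1,1)\le K\eta_a$.

\begin{lemma}\label{lm: label}
If $\eta_a\le e^{-\ell}$ with $\ell\ge18$, then
\[
\sum_{k=k_a+1}^T\left(n_k(a)-1\right)\ge\frac{\ell^2}{180\,(22\gamma)^3}.
\]
\end{lemma}

\begin{proof}
Fix $K=64^i$ with $1\le i\le\ell/9$, so that $K\le e^{\ell/2}$. At time $k_a$ we have $u_{k_a}\le v_{k_a}$, and hence $\rho_{k_a}=1/4$ and $m_{k_a}=0$. At time $T$ we have $\rho_T\le e^{-\ell/2}$.

Mark the times $k>k_a$ at which $\lfloor(22\gamma)^3\sum_{t=k_a}^km_t\rfloor$ increases. Let $Z$ be the number of marks. The unmarked times in $[k_a,T]$ form at most $Z+1$ runs, each with $\sum m_k\le(22\gamma)^{-3}$. By \eqref{eq: local}, $\rho_k$ falls by at most a factor of $2$ over each run. There are at most $2Z$ other steps. In each of them $\rho_k\ge\rho_{k-1}/2$, because \eqref{eq: heat} gives $R_k(1,1)\ge2qR_{k-1}(1,1)$. Thus $\rho_T\ge8^{-(Z+1)}$, and
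\[
(22\gamma)^3\sum_{k>k_a}m_k\ge Z\ge\frac{\ell}{2\log8}-1\ge\frac\ell{10}.
\]

There are at least $\ell/18$ values of $K$. Their ranges $[K/6,6K]$ are disjoint and lie above $1$. The states counted by $m_k$ for different $K$ are therefore distinct and owned by $a$. For $k>k_a$, the top state is owned as well, and it is never counted. So the sum of $m_k$ over all $K$ is at most $n_k(a)-1$.
\end{proof}

\subsection{All Labels}
\label{app: labels}

We prove part (1) of the theorem. By Lemma \ref{lm: reduction}, we may take a program with $W$ states, length $T$ and error at most $\epsilon$ under the uniform label. Then $\sum_a\eta_a\le2\epsilon M$. It suffices to bound $T$ below by a constant times each term of \eqref{eq: law}.

\emph{The first term.} This part is standard. The two labels with the smallest conditional errors have errors that sum to at most $2\epsilon$. The Bhattacharyya coefficient between their laws of the trajectory is thus at most $\sqrt{4\epsilon(1-\epsilon)}$. It is also at least $(2\sqrt{q\bar q})^T=(1-\gamma^2)^{T/2}$. So $T\ge c\gamma^{-2}L$. Moreover, each bit carries at most $\gamma^2$ nats about the label, given the past. Fano's inequality gives $T\gamma^2\ge\frac34\log M-\log2$. Together, these yield $T\ge c\gamma^{-2}\log(M/\epsilon)$.

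\emph{The second term, for $L\ge36$.} Call $a$ good if $\eta_a\le\sqrt\epsilon$. The number $G$ of good labels is at least $(1-2\sqrt\epsilon)M\ge M/2$. By Lemma \ref{lm: label} with $\ell=L/2$, every good label satisfies
\[
\sum_{k>k_a}(n_k(a)-1)\ge Q:=\frac{L^2}{720\,(22\gamma)^3}.
\]
Number the good labels $1,\ldots,G$ so that $k_1\le\cdots\le k_G$. Let $j(k)$ be the number of them with $k_a<k$. Since a state has at most one owner,
\[
\sum_{a\le j(k)}(n_k(a)-1)\le W-j(k),
\]
and all the terms are nonnegative. Label $G$ has a positive term at some time with $j(k)=G$, so $W>G$. It follows that
\[
Q\log\frac{W}{W-G}\le\sum_{a=1}^G\frac{Q}{W-a}
\le\sum_{k=1}^T\sum_{a\le j(k)}\frac{n_k(a)-1}{W-j(k)}\le T .
\]
Put $x=V/M\ge\epsilon$. Then $W-G\le M(x+2\sqrt x)\le3M\max(x,\sqrt x)$, and
\[
\log\frac W{W-G}\ge\log\left(1+\frac1{6\max(x,\sqrt x)}\right)\ge\frac1{12}\log\left(1+\frac MV\right).
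\]

\emph{The second term, for $L<36$.} Here $V\ge\epsilon W$, so the term is $O(\gamma^{-3}M/W)$. At least $M/3$ labels have $\eta_a\le3/4$. For such a label take $K=1$, so that $R_0(1,1)=1$ and $R_T(1,1)\le3/4$. By \eqref{eq: local bar}, $\sum_{k=0}^T\bar m_k\ge(44\gamma)^{-3}$. A state counted in $\bar m_k$ gives the label posterior probability at least $1/7$, so it is counted for at most seven labels. Hence $7W(T+1)\ge(M/3)(44\gamma)^{-3}$. Since $T\ge1$, the proof of Theorem \ref{th: main result} is complete. \qed

\subsection{Fixed Memory}
\label{app: fixed}

\begin{proof}[Proof of Corollary \ref{cor: fixed}]
Part (2) follows from the theorem, because $\log(1+M/V)\ge M/(2W)$.

Suppose that a program has error at most $e^{-18}/(2M)$ under the uniform label. Then Lemma \ref{lm: label} applies to every label with $\ell=18$. The label with the largest $k_a$ owns two states at some time when every other label owns at least one. So $W>M$, which gives the first claim of part (1).

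For the remaining claims, give up no label, and process the nodes of the tree one at a time. Tests with $w$ states and error $\epsilon/M$ then yield a program with $M-2+w$ states and error at most $\epsilon$.

The conjunction of $t$ bits uses two states. The disjunction of $\lceil(q\bar q)^{-t/2}\rceil$ such conjunctions uses three. With $\beta=(\bar q/q)^{t/2}$, it wrongly says yes with probability at most $2/\beta$ and wrongly says no with probability at most $e^{-\beta}$. Letting $t\to\infty$ completes part (1).

Given $\ell\ge3$, take the least $t$ with $\beta\ge6+\log\lceil2\ell\rceil$. This test has length $O_\gamma(1)(\log\ell)^{O_\gamma(1)}$. Form the conjunction of $\lceil2\ell\rceil$ copies, and then the disjunction of $\lceil\ell\rceil$ copies of the result. By \eqref{eq: and or}, we get a test with five states, error at most $e^{-\ell}$ and length $\ell^{2+o(1)}$. Together with part (2), this proves part (3).
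\end{proof}

\section{Proof of Theorem \ref{th: generalization}}
\label{app: generalization}

The numbers $T$ and $W$ do not depend on the sample. The final hypothesis is determined by $TW$ members of $\mathcal H$, $T$ transition tables and an output map. By Sauer's lemma, the possible final hypotheses realize at most
\[
\Pi=(em/d)^{dTW}\,W^{2WT}\,M^W
\]
patterns of errors on any $m$ labeled points. The Vapnik--Chervonenkis inequality (Schapire and Freund (2012), Chapter 2) then bounds the gap between population and training error by $O(\sqrt{(\log\Pi+\log(1/\delta))/m})$, uniformly over these hypotheses, with probability at least $1-\delta$. Since $M\le W$, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{BGZ} Braverman, M., S. Garg, and O. Zamir (2021): ``Tight Space Complexity of the Coin Problem,'' \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem{BV} Brody, J., and E. Verbin (2010): ``The Coin Problem and Pseudorandomness for Branching Programs,'' \emph{IEEE Symposium on Foundations of Computer Science}.

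\bibitem{BDMM} Brukhim, N., A. Daniely, Y. Mansour, and S. Moran (2023): ``Multiclass Boosting: Simple and Intuitive Weak Learning Criteria,'' arXiv:2307.00642.

\bibitem{CL} Cho, I.-K., and J. Libgober (2021): ``Iterative Weak Learnability and Multi-Class AdaBoost,'' arXiv:2101.10542.

\bibitem{Cover} Cover, T. M. (1969): ``Hypothesis Testing with Finite Statistics,'' \emph{Annals of Mathematical Statistics}, 40, 828--835.

\bibitem{FRPU} Feige, U., P. Raghavan, D. Peleg, and E. Upfal (1994): ``Computing with Noisy Information,'' \emph{SIAM Journal on Computing}, 23, 1001--1018.

\bibitem{Freund} Freund, Y. (1995): ``Boosting a Weak Learning Algorithm by Majority,'' \emph{Information and Computation}, 121, 256--285.

\bibitem{Kop} Koplowitz, J. (1975): ``Necessary and Sufficient Memory Size for $m$-Hypothesis Testing,'' \emph{IEEE Transactions on Information Theory}, 21, 44--46.

\bibitem{LS} Long, P. M., and R. A. Servedio (2005): ``Martingale Boosting,'' \emph{Conference on Learning Theory}.

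\bibitem{MM} Mansour, Y., and D. McAllester (2002): ``Boosting Using Branching Programs,'' \emph{Journal of Computer and System Sciences}, 64, 103--112.

\bibitem{MS56} Moore, E. F., and C. E. Shannon (1956): ``Reliable Circuits Using Less Reliable Relays,'' \emph{Journal of the Franklin Institute}, 262, 191--208 and 281--297.

\bibitem{MS13} Mukherjee, I., and R. E. Schapire (2013): ``A Theory of Multiclass Boosting,'' \emph{Journal of Machine Learning Research}, 14, 437--497.

\bibitem{Sch} Schapire, R. E. (2001): ``Drifting Games,'' \emph{Machine Learning}, 43, 265--291.

\bibitem{SF} Schapire, R. E., and Y. Freund (2012): \emph{Boosting: Foundations and Algorithms}. MIT Press.

\bibitem{St} Steinberger, J. (2013): ``The Distinguishability of Product Distributions by Read-Once Branching Programs,'' \emph{IEEE Conference on Computational Complexity}.

\bibitem{TTW} Tay, W. P., J. N. Tsitsiklis, and M. Z. Win (2008): ``On the Subexponential Decay of Detection Error Probabilities in Long Tandems,'' \emph{IEEE Transactions on Information Theory}, 54, 4767--4771.

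\bibitem{Val} Valiant, L. G. (1984): ``Short Monotone Formulae for the Majority Function,'' \emph{Journal of Algorithms}, 5, 363--366.

\bibitem{ZZRH} Zhu, J., H. Zou, S. Rosset, and T. Hastie (2009): ``Multi-class AdaBoost,'' \emph{Statistics and Its Interface}, 2, 349--360.

\end{thebibliography}

\end{document}
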